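# Limits of Lipschitz Parametrization for Ising Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Lipschitz continuity of the log-likelihood bounds the Kullback-Leibler divergence and the negative log-Bayes error from above by a distance between parameters. We determine how tight a two-sided bound can be, over all parametrizations of Ising models with $N$ variables, degree at most $d$ and weights at most $\beta$. If $(d-1)\tanh\beta<1$, the squared Euclidean distance between natural parameters is accurate up to a constant factor. If $(d-1)\tanh\beta>1$, its worst-case factor is $\Theta(N)$, and we prove three further results. First, a combination of natural and mean parameters achieves the factor $\Theta(\sqrt N)$, and no metric does better. Second, under arbitrary comparison rules, storing a model well enough for factor $\alpha$ takes $N/\alpha^2$ bits, up to logarithms. Third, no polynomial-size circuits achieve the factor $N^{1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$. The lower bounds share one construction, which reproduces the divergences of arbitrary Ising models of total weight $W$ with bounded-degree models on about $W^2$ variables.

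## 1 Introduction

Graphical models are often compared through their parameters, because parameter distances are cheap to compute and can be passed to classification or clustering algorithms.

A justification was given in (Honorio, 2011). There, Lipschitz continuity of the log-likelihood yields an upper bound on the Kullback-Leibler divergence, and lower bounds on the expected log-likelihood and the Bayes error. For Ising models, the $\ell_\infty$ gradient bound of that paper shows that the divergence is at most $2\|\Theta_1-\Theta_2\|_1$. The paper closes by asking for bounds in the opposite direction. Such bounds appear, under various assumptions, in (Santhanam & Wainwright, 2012; Devroye et al., 2020; Feng et al., 2025), all for the natural parameters. How close can the two directions be brought if we may choose the parametrization?

For unrestricted probability vectors, the Kullback-Leibler and Bhattacharyya divergences violate the triangle inequality by large factors (Bhattacharya et al., 2009), and many divergences have no short sketches (Guha et al., 2008). These results do not address sparse models with bounded weights, in which every conditional probability of a variable is bounded away from zero. Do short feature vectors suffice for comparing such models?

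Recent work studies approximation schemes for the total variation distance and other divergences between Ising models (Bhattacharyya et al., 2025; Feng et al., 2025; Feng & Fu, 2025; Li & Yang, 2026). It gives algorithms in tractable regimes and rules out approximation schemes for some divergences in others. At low temperature, can an efficient method substantially outperform the plain parameter distance?

In this paper, we answer the three questions on both sides of the tree uniqueness threshold. Table 1 lists the answers. They hold for the Kullback-Leibler divergence, its symmetrization, and the Bhattacharyya divergence, which controls the Bayes error. To our knowledge, the last three entries in the low-temperature column are new. The lower bounds use no external field.

Table 1: Results for the worst graph of degree at most $d$. The $\widetilde\Theta$ hides powers of $\log N$.

| | $(d-1)\tanh\beta<1$ | $(d-1)\tanh\beta>1$ |
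|---|---|---|
| Factor for natural parameters | $\Theta(1)$ | $\Theta(N)$ |
| Factor for the best metric | $\Theta(1)$ | $\Theta(\sqrt N)$ |
| Bits for factor $\alpha$, $C\le\alpha\le\sqrt N$ | $O(\log N)$ | $\widetilde\Theta(N/\alpha^2)$ |
| Factor for polynomial-size circuits | $\Theta(1)$ | $O(N)$, and not $N^{1-\varepsilon}$ unless $\mathrm{NP}\subseteq\mathrm{P/poly}$ |

Our construction treats the phase of a low-temperature block as a single variable, an idea from the hardness reductions of (Sly, 2010; Sly & Sun, 2014). Those gadgets use a vanishing fraction of their vertices as terminals. Sharp exponents require a constant fraction, together with constant-factor control of even very small divergences. We obtain both by joining blocks with many weak, randomly placed edges.

## 2 Preliminaries

This section fixes the models and the measures of accuracy. Throughout, $d\ge3$ and $\beta>0$ are fixed, $\tau=\tanh\beta$, and $N$ is sufficiently large. The positive constants $c,C$ depend only on $d,\beta$ and may change between occurrences. We write $\|\cdot\|$ for the Euclidean norm.

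**Definition 1.** *Let $G$ be a simple graph with $N$ vertices and degree at most $d$. For $x\in\{\pm1\}^N$, let $\psi(x)\in\{\pm1\}^F$ list the spins $x_i$ and the products $x_ix_j$ along edges, so that $F\le(1+d/2)N$. The class $\mathcal M(G)$ consists of the distributions*

$$p(x|\Theta)=e^{\langle\Theta,\psi(x)\rangle-A(\Theta)},\qquad \Theta\in[-\beta,\beta]^F .$$

*The mean parameters are $\mu=\mathbb E[\psi(x)]$. We say* high temperature *if $(d-1)\tau<1$ and* low temperature *if $(d-1)\tau>1$.*

**Definition 2.** *For models $\mathcal P_1,\mathcal P_2$, let $\Delta=\Theta_2-\Theta_1$. The Kullback-Leibler, Jeffreys and Bhattacharyya divergences are*

$$\mathcal{KL}=A(\Theta_2)-A(\Theta_1)-\langle\Delta,\mu_1\rangle,\qquad \mathcal J=\langle\Delta,\mu_2-\mu_1\rangle,$$

$$\mathcal B=-\log\sum_x\sqrt{p_1p_2}=\frac{A(\Theta_1)+A(\Theta_2)}2-A\Big(\frac{\Theta_1+\Theta_2}2\Big).$$

*The symbol $\mathcal D$ denotes any one of them.*

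Taylor's formula gives

$$\mathcal D(\mathcal P_1,\mathcal P_2)=\int_0^1\rho(t)\,\mathrm{Var}_{\Theta_1+t\Delta}\langle\Delta,\psi\rangle\,dt, \tag{1}$$

where $\rho(t)$ is $1-t$, $1$ and $\frac12\min(t,1-t)$, respectively. Hence $2\mathcal B\le\mathcal{KL}\le\mathcal J$. The Bayes error $\mathcal{BE}=\frac12\sum_x\min(p_1,p_2)$ and the total variation distance satisfy the standard inequalities

$$\mathcal B\le-\log(2\mathcal{BE})\le2\mathcal B+\log2,\qquad \mathrm{TV}^2\le2\mathcal B. \tag{2}$$

In particular, $-\log\mathcal{BE}$ is within constant factors of $1+\mathcal B$.

**Definition 3.** *A metric $\delta$ on $\mathcal M(G)$ has* distortion *at most $\alpha$ if, for some $K>0$ and all pairs of models,*

$$K\delta^2/\alpha\le\mathcal D\le K\delta^2 .$$

The square reflects that divergences are locally quadratic. Remark 15 treats other powers and additive constants.

**Definition 4.** *A $b$-bit* sketch *with factor $\alpha$ consists of an encoder and a decoder with shared randomness. The encoder maps $\mathcal P_2\in\mathcal M(G)$ to $b\ge1$ bits. The decoder receives these bits and a query model $\mathcal P_1\in\mathcal M(G)$. For every pair, with probability at least $0.9$, it outputs a number between $1+\mathcal D(\mathcal P_1,\mathcal P_2)$ and $\alpha(1+\mathcal D(\mathcal P_1,\mathcal P_2))$. Computation is unrestricted.*

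## 3 Two-Sided Parametrization and Implications

In this section, we prove the upper bounds of Table 1. They hold for every $G$.

### 3.1 Natural Parameters

The following estimates use standard arguments. The recursion is a coupling version of the tree recursion of (Weitz, 2006); see also (Chen & Zhang, 2023).

**Lemma 5.** *For every model in $\mathcal M(G)$ and every $v\in\mathbb R^F$,*

$$c\|v\|^2\le\mathrm{Var}\langle v,\psi\rangle\le F\|v\|^2 .$$

*At high temperature, $F$ can be replaced by $C$.*

*Proof.* The bound with $F$ follows from Cauchy-Schwarz.

For the lower bound, partition the edges into at most $C$ induced matchings. Fix one matching and condition on all spins outside it. Its pairs become independent, and each pair takes each of its four values with probability at least $c$. Moreover, $\langle v,\psi\rangle$ becomes a sum of functions of single pairs, in which $x_ix_j$ has coefficient $v_{ij}$. Averaging over the matchings gives $\mathrm{Var}\langle v,\psi\rangle\ge c\sum_{ij}v_{ij}^2$.

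The same argument for a partition of the vertices into $d+1$ independent sets gives

$$\mathrm{Var}\langle v,\psi\rangle\ge c\sum_i\mathbb E\Big(v_i+\sum_jv_{ij}x_j\Big)^2\ge c\sum_i\Big(\frac{v_i^2}2-d\sum_jv_{ij}^2\Big).$$

A positive combination of the two inequalities proves the lower bound.

Now assume high temperature. Let $\Gamma(G,i)$ be the Hamming Wasserstein distance between the laws given $x_i=1$ and $x_i=-1$, maximized over all real fields. On $G-i$, these laws differ only in the fields at the neighbors $j$ of $i$. Change these fields one at a time. Each change preserves the conditional laws given $x_j$, and moves the law of $x_j$ by at most $\sup_h\frac12(\tanh(h+\beta)-\tanh(h-\beta))=\tau$ in total variation. Thus

$$\Gamma(G,i)\le1+\tau\sum_{j\sim i}\Gamma(G-i,j).$$

By induction on the number of vertices, $\Gamma\le1/(1-(d-1)\tau)$ at vertices of degree at most $d-1$. Hence $\Gamma\le C$ at every vertex.

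Conditioning on a spin only removes it and changes fields. Therefore any two conditionings of the one or two spins of a feature $\psi_f$ give laws at distance at most $C$. Every signed sum $\sum_g\pm\psi_g$ is $2(d+1)$-Lipschitz in Hamming distance, so its covariance with $\psi_f$ is at most $C$. The covariance matrix of $\psi$ thus has bounded absolute row sums, and hence bounded spectral norm. □

**Theorem 6.** *The metric $\|\Theta_1-\Theta_2\|$ has distortion at most $CN$, and at most $C$ at high temperature.*

*Proof.* Insert Lemma 5 into eq.(1). □

### 3.2 Mixed Parameters

We next apply the parametrization of monotone maps due to (Minty, 1962) to $\Theta\mapsto\mu$.

**Theorem 7.** *Let $\Phi=\Theta+\mu/\sqrt N$. At every temperature,*

$$c\|\Phi_1-\Phi_2\|^2\le\mathcal D(\mathcal P_1,\mathcal P_2)\le\frac{\sqrt N}4\|\Phi_1-\Phi_2\|^2 .$$

*Proof.* The inequality $\|u+v\|^2\ge4\langle u,v\rangle$ gives $\|\Phi_1-\Phi_2\|^2\ge4\mathcal J/\sqrt N$. Conversely, Lemma 5 gives $\|\Delta\|^2\le C\mathcal B$, and eq.(2) gives $\|\mu_1-\mu_2\|^2\le4F\,\mathrm{TV}^2\le8F\mathcal B$. Therefore $\|\Phi_1-\Phi_2\|^2\le C\mathcal B$. □

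**Remark 8.** *Since $\mathcal J\ge0$, we have $\|\Delta\|\le\|\Phi_1-\Phi_2\|$. Thus $\Phi$ is injective, and the log-likelihood is $2\sqrt F$-Lipschitz in $\Phi$. It is a Lipschitz parametrization in the sense of (Honorio, 2011), with no additional coordinates.*

### 3.3 Sketches

Comparison rules that are not metrics can beat the factor $\sqrt N$. We use random projections, as in (Alon et al., 1999).

**Theorem 9.** *For $C\le\alpha\le\sqrt N$, there is a sketch with factor $\alpha$ and $O((N/\alpha^2)\log N)$ bits. At high temperature, $O(\log N)$ bits give a constant factor.*

*Proof.* Let $1\le\gamma\le\sqrt N$ and $k=\max(900,\lceil F/\gamma^2\rceil)$. Let $S$ be a shared $k\times F$ standard Gaussian matrix. The encoder sends $S\Theta_2$, $S\mu_2$ and $A(\Theta_2)$. The decoder computes $y=S\Delta$ and $\widehat\Delta=S^{\mathrm T}y/k$. We may assume $\Delta\ne0$, since otherwise $\widehat\Delta=\Delta$.

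By Chebyshev's inequality, with probability $0.99$,

$$\Big|\frac{\|y\|^2}{k\|\Delta\|^2}-1\Big|\le\frac{15}{\sqrt k}\le\frac12 .$$

Taking $k=900$ already proves the high-temperature claim, by Lemma 5 and eq.(1).

Condition on such a $y$. Then $S^{\mathrm T}y=\Delta\|y\|^2/\|\Delta\|^2+\|y\|g$, where $g$ is standard Gaussian on $\Delta^\perp$. For fixed $v$ with $\|v\|\le\sqrt F$, the error $e(v)=\langle\widehat\Delta-\Delta,v\rangle$ is therefore Gaussian, with

$$|\mathbb Ee(v)|\le15\gamma\|\Delta\|,\qquad \mathrm{Var}\,e(v)\le2\gamma^2\|\Delta\|^2. \tag{3}$$

For $\mathcal{KL}$ and $\mathcal J$, substitute $\widehat\Delta$ in the inner products of Definition 2. With probability $0.99$, the error is at most $C\gamma(1+\|\Delta\|^2)$. Add a sufficiently large multiple of $\gamma(1+\|y\|^2/k)$. Since $\|\Delta\|^2\le C\mathcal D$, the result lies between $1+\mathcal D$ and $C\gamma(1+\mathcal D)$.

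For $\mathcal B$, let $\Lambda(x)=\langle\Delta,\psi(x)\rangle-A(\Theta_2)+A(\Theta_1)$ and

$$T=-\log\mathbb E_{\mathcal P_1}\min(1,e^{\Lambda/\gamma}).$$

Write $t=-\log(2\mathcal{BE})$, which is the same expression with $\gamma=1$. Jensen's inequality and monotonicity give $t/\gamma\le T\le t$. Define $\widehat T$ by substituting $\widehat\Delta$ for $\Delta$ in $\Lambda$. If $\nu$ is the law proportional to $p_1\min(1,e^{\Lambda/\gamma})$, then

$$e^{|\widehat T-T|}\le\mathbb E_\nu\, e^{|e(\psi(x))|/\gamma}.$$

By eq.(3), the right side has expectation at most $2e^{15\|\Delta\|+\|\Delta\|^2}$. So $|\widehat T-T|\le C(1+\|\Delta\|^2)$ with probability $0.99$. Output $\gamma\widehat T$ plus a large multiple of $\gamma(1+\|y\|^2/k)$. By eq.(2), this lies between $1+\mathcal B$ and $C\gamma(1+\mathcal B)$.

With probability $0.99$, the entries of $S$ and all transmitted numbers are polynomially bounded. Rounding each transmitted number to $O(\log N)$ bits then changes the output by at most one, which the added term absorbs. Finally, take $\gamma=\alpha/C$. □

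## 4 Low-Temperature Models

In this section and the next, we assume $(d-1)\tau>1$. We construct a block that behaves as one spin, and then connect copies of it.

### 4.1 Ferromagnetic Blocks

The Gaussian representation used below is classical for random regular graphs (Bachas et al., 1994), and annealed limit theorems for such graphs appear in (Can, 2019). We need a single graph in which a constant fraction of the vertices have spare degree.

**Lemma 10.** *For every even $n\ge C$, there is a simple graph with at most $Cn$ vertices, degree at most $d$, and $n$ terminals of degree at most one, with the following property. Under couplings $\beta$ and no field, the sum $M$ of the terminal spins satisfies*

$$m:=\mathbb E|M|/n\ge c,\qquad \mathbb Ee^{t(|M|-mn)}\le e^{Cnt^2}\quad\text{for all }t\in\mathbb R. \tag{4}$$

*Proof.* *Step 1: a random multigraph.* Let $a$ be a large integer, fixed below. Take $an$ vertices with $d$ half-edges each, and $n$ terminals with one half-edge each. There are $h=(ad+1)n$ half-edges. Draw a perfect matching of them and a spin configuration jointly, with probability proportional to $\prod_{\text{matched pairs}}(1+\tau x_ix_j)$. Given the matching, the spins follow the Ising model with coupling $\beta$ on the resulting multigraph.

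Let $\xi,\zeta$ be independent standard Gaussians. By Wick's formula, the sum of the weights over all matchings is

$$\mathbb E\prod_{\text{half-edges}}(\xi+\sqrt\tau\,x_i\zeta).$$

Pass to polar coordinates, substitute $u=\sqrt\tau\,\zeta/\xi$, and sum over the nonterminal spins. The terminal spins have law

$$\Pr(x_1,\dots,x_n)=\frac1Z\int_{\mathbb R}e^{n\varphi(u^2)}\prod_{i=1}^n\frac{1+ux_i}2\,\frac{du}{1+u^2/\tau}. \tag{5}$$

Here $Z$ is the same integral without the product, and

$$q(u^2)=\frac{(1+u)^d+(1-u)^d}2,\qquad \varphi_0(v)=\log q(v)-\frac d2\log\Big(1+\frac v\tau\Big),$$

$$\varphi(v)=a\varphi_0(v)-\frac12\log\Big(1+\frac v\tau\Big).$$

*Step 2: the maximum of $\varphi$.* A zero of $q(u^2)$ satisfies $|1+u|=|1-u|$, so it is purely imaginary. Thus $q(v)=\prod_{j=1}^{\lfloor d/2\rfloor}(1+v/r_j)$ with $r_j>0$. In the variable $z=1/(1+v/\tau)\in(0,1]$,

$$\varphi_0=\sum_j\log\Big(z+\frac{\tau(1-z)}{r_j}\Big)+\Big(\frac d2-\Big\lfloor\frac d2\Big\rfloor\Big)\log z .$$

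This is concave in $z$. Hence $\varphi=a\varphi_0+\frac12\log z$ has second derivative at most $-\frac12$ in $z$.

In the variable $v$,

$$\varphi_0'(0)=\frac d2\Big(d-1-\frac1\tau\Big)>0,\qquad \varphi_0'(1)=\frac d4-\frac d{2(1+\tau)}<0 .$$

Thus $\varphi_0$ decreases on $[1,\infty)$, and some $v_1\in(0,1)$ has $\varphi_0(v_1)>\max(0,\varphi_0(1))$. Fix $a$ so that $\varphi(v_1)>\max(0,a\varphi_0(1))$.

We have $\varphi(0)=0$, and $\varphi(v)+\frac12\log v\le a\varphi_0(1)$ for $v\ge1$. So $\varphi$ attains its maximum $\varphi_*$ at some $u_0^2$ with $0<u_0<1$. Strong concavity in $z$ and the preceding inequality give

$$\varphi(u^2)\le\varphi_*-c(|u|-u_0)^2\quad(|u|\le1),\qquad \varphi(u^2)+\log|u|\le\varphi_*-c\quad(|u|>1). \tag{6}$$

Integrating over an interval of length $n^{-1/2}$ around $u_0$ gives $Z\ge ce^{n\varphi_*}/\sqrt n$.

*Step 3: concentration.* Let $Y=\exp(c_1(|M|-u_0n)^2/n)$ for a small constant $c_1>0$. For $|u|\le1$, the product in eq.(5) is the law of independent spins with mean $u$. Since

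$$\big||M|-u_0n\big|\le|M-un|+n\big||u|-u_0\big|,$$

Hoeffding's inequality bounds the mean of $Y$ under this law by $C\exp(2c_1n(|u|-u_0)^2)$. For $|u|>1$, the product is a signed measure of absolute mass $|u|^n$, and $Y\le e^{c_1n}$. By eq.(6), for small enough $c_1$,

$$\mathbb EY\le C\sqrt n\Big(\int_{-1}^1e^{-cn(|u|-u_0)^2}du+e^{-cn}\Big)\le C .$$

*Step 4: a simple graph.* Fix the spins and two disjoint pairs of half-edges. One can force a pair into a matching by joining its two members, and joining their former partners to each other. Forcing both pairs is an $(h-1)(h-3)$-to-one map, and it changes the weight by a factor at most $e^{8\beta}$. So both pairs occur with probability at most $C/n^2$. The expected number of pairs of parallel edges is therefore at most $C$.

By Markov's inequality, some matching has at most $C$ such pairs and satisfies $\mathbb E[Y\mid\text{matching}]\le C$. Delete its loops, which do not affect the spins. Delete its surplus parallel edges, which changes all probabilities by a bounded factor. On the resulting simple graph, $\mathbb EY\le C$.

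It follows that $|m-u_0|\le C/\sqrt n$. The second claim in eq.(4) follows by centering and the equivalent characterizations of sub-Gaussian variables (Vershynin, 2018, Proposition 2.5.2). □

Define the *phase* $s$ of a block as the sign of $M$, with ties decided by the first terminal spin. Flipping all spins flips $s$. Thus $s$ is uniform and independent of the *aligned configuration* $sx$.

**Lemma 11.** *Let $y_1,\dots,y_n$ be the aligned terminal spins, listed in uniformly random order. For every $v\in\mathbb R^n$,*

$$\mathbb E\exp\sum_iv_i(y_i-m)\le e^{C\|v\|^2}.$$

*Proof.* Condition on $\bar y=|M|/n$. Then $y$ is a random permutation of a fixed vector, so it is negatively associated (Joag-Dev & Proschan, 1983). In particular, $\mathbb E\prod_ie^{t_iy_i}\le\prod_i\mathbb Ee^{t_iy_i}$ when all $t_i$ have the same sign.

Split $v$ into its positive and negative parts. Cauchy-Schwarz and Hoeffding's lemma give $\mathbb E[\exp\sum_iv_i(y_i-\bar y)\mid\bar y]\le e^{\|v\|^2}$. The remaining term is $(\bar y-m)\sum_iv_i$. Apply eq.(4) to it, using $(\sum_iv_i)^2\le n\|v\|^2$. □

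### 4.2 Simulation of Arbitrary Models

Let $H$ be a graph of arbitrary degree, with edge set $E$ and no isolated vertices. Give each edge a *capacity* $w_e>0$, and set

$$W=\sum_ew_e,\qquad n_e=\lceil Ww_e\rceil,\qquad \|\eta\|_*^2=\sum_e\eta_e^2/n_e .$$

Call $\eta$ *admissible* if $|\eta_e|\le w_e$ for all $e$. This implies $\|\eta\|_*\le1$. Let $\mathcal Q_\eta$ be the Ising model proportional to $e^{\mathcal E_\eta(s)}$, where $\mathcal E_\eta(s)=\sum_{uv\in E}\eta_{uv}s_us_v$.

**Theorem 12.** *Suppose $N\ge C(W^2+|E|)$. There are a random graph $G$ with $N$ vertices and degree at most $d$, and an affine map $\eta\mapsto\Theta(\eta)$ taking admissible vectors to models $\mathcal P_\eta\in\mathcal M(G)$ without field, with the following properties. For any fixed admissible $\eta,\eta'$, let*

$$T=\mathcal D(\mathcal Q_\eta,\mathcal Q_{\eta'})+\|\eta-\eta'\|_*^2 .$$

*Then:*

*(a) $c\|\eta-\eta'\|_*\le\|\Theta(\eta)-\Theta(\eta')\|\le C\|\eta-\eta'\|_*$;*

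*(b) $\mathbb E_G\,\mathcal D(\mathcal P_\eta,\mathcal P_{\eta'})\le CT$;*

*(c) $\mathcal D(\mathcal P_\eta,\mathcal P_{\eta'})\ge cT$ with probability at least $0.99$.*

*Proof.* *Step 1: construction.* Let $R$ be a large even constant. Replace each vertex $u$ of $H$ by a block with $R\sum_{e\ni u}n_e$ terminals, and let $m_u$ be its value of $m$. Replace each edge $e=uv$ by $Rn_e$ edges, called *wires*, each with coupling

$$\theta_e=\frac{\eta_e}{Rn_em_um_v}.$$

Attach the wire ends to the terminals of each block by an independent uniform bijection. This is the only randomness in $G$. Add isolated vertices to reach $N$.

Terminals now have degree at most two. Since $|\eta_e|\le\sqrt{n_e}$ and $m_u\ge c$, a large $R$ ensures $|\theta_e|\le\beta$. Summing $\theta_e^2$ over the wires proves (a).

*Step 2: the error in the energy.* Consider the decoupled model $\eta=0$. Its phases $s$ are uniform and independent of its aligned configurations $y$. For general $\eta$, the energy of the wires is $\mathcal E_\eta(s)+X_\eta$, where

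$$X_\eta=\sum_{\text{wires }ij}\theta_{uv}s_us_v\big[y_i(y_j-m_v)+m_v(y_i-m_u)\big].$$

Here the blocks are ordered, and the wire $ij$ joins block $u$ to a later block $v$.

Fix $s$ and average over the blocks and their bijections, from last to first. At each step, the terms being averaged are linear in the centered terminals of the current block. Their coefficients depend only on earlier blocks, and are bounded in absolute value by those of the wire couplings. Lemma 11 gives, for every $s$ and every real vector $\eta$,

$$\mathbb E_{G,y}\,e^{X_\eta}\le e^{C\|\eta\|_*^2}. \tag{7}$$

Since $X_\eta$ is linear in $\eta$, also $\mathbb E_{G,y}X_\eta^4\le C\|\eta\|_*^4$.

*Step 3: change of measure.* Draw $s\sim\mathcal Q_\eta$, and draw $y$ independently from the decoupled model. Relative to this law, $\mathcal P_\eta$ has density

$$L_\eta=e^{X_\eta}/Z_\eta,\qquad Z_\eta=\mathbb E_{s,y}\,e^{X_\eta}.$$

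For admissible $\eta$, Jensen's inequality and eq.(7) give $\mathbb E_GZ_\eta^{\pm4}\le C$. Let $r_\eta(s)=\mathbb E_yL_\eta$. By Cauchy-Schwarz and then Jensen's inequality, for every $s$,

$$\mathbb E_{G,y}L_\eta^{\pm2}\le C,\qquad \mathbb E_G\,r_\eta(s)^{\pm2}\le C. \tag{8}$$

Under $\mathcal P_\eta$, the phases have law $\mathcal Q_\eta(s)r_\eta(s)$.

*Step 4: divergences.* Let $v=\eta'-\eta$, and use the subscript $t$ for the admissible vector $\eta+tv$. Define

$$I_1=\int_0^1\rho(t)\,\mathrm{Var}_{\mathcal P_t}(\mathcal E_v)\,dt,\qquad I_2=\int_0^1\rho(t)\,\mathbb E_{\mathcal P_t}X_v^2\,dt .$$

By eq.(1),

$$I_1/2-I_2\le\mathcal D(\mathcal P_\eta,\mathcal P_{\eta'})\le2I_1+2I_2. \tag{9}$$

Cauchy-Schwarz, eq.(8) and the fourth moment bound give $\mathbb E_GI_2\le C\|v\|_*^2$.

Next, $I_1=\int r_t(s)r_t(s')\,d\nu$, where the measure

$$d\nu(t,s,s')=\tfrac12\rho(t)\,\mathcal Q_t(s)\mathcal Q_t(s')\big(\mathcal E_v(s)-\mathcal E_v(s')\big)^2dt$$

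does not depend on $G$. By eq.(1), its mass is $D_0=\mathcal D(\mathcal Q_\eta,\mathcal Q_{\eta'})$. Eq.(8) gives $\mathbb E_GI_1\le CD_0$, which proves (b).

Eq.(8) also gives $\mathbb E_GI_3\le CD_0$ for $I_3=\int(r_t(s)r_t(s'))^{-1}d\nu$, and Cauchy-Schwarz gives $I_1I_3\ge D_0^2$. By Markov's inequality, with probability $0.99$, both $I_1\ge cD_0$ and $I_2\le C\|v\|_*^2$. On this event, eq.(9) yields

$$\mathcal D(\mathcal P_\eta,\mathcal P_{\eta'})\ge cD_0-C\|v\|_*^2 .$$

Lemma 5 and (a) always give $\mathcal D(\mathcal P_\eta,\mathcal P_{\eta'})\ge c\|v\|_*^2$. A positive combination of these two bounds proves (c). □

**Remark 13.** *The models $\mathcal Q_\eta$ may have fields. Replace each field by a coupling to one additional spin. This adds $\log2$ to the log-partition function and changes no divergence.*

## 5 Lower Bounds

In this section, we apply Theorem 12 to three graphs $H$.

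### 5.1 Metric Spaces

A single edge shows that Theorems 6 and 7 are sharp.

**Theorem 14.** *There is a graph $G$ on which every metric has distortion at least $c\sqrt N$, and the metric $\|\Theta_1-\Theta_2\|$ has distortion at least $cN$.*

*Proof.* Let $H$ be one edge. Let its capacity $W$ be the largest power of two allowed by Theorem 12, so $W\ge c\sqrt N$. The log-partition function is $\log(4\cosh\eta)$, and $\|\eta\|_*=|\eta|/W$.

Consider the chain $-W,-W/2,\dots,-1,0,1,\dots,W/2,W$. For the Jeffreys divergence, the step from $2^{j-1}$ to $2^j$ and its mirror image have

$$T\le2^je^{-2^j}+4^j/W^2 .$$

The two middle steps have $T\le2$. Hence $\sum\sqrt T\le C$ along the chain. In contrast, $\mathcal B(\mathcal Q_{-W},\mathcal Q_W)=\log\cosh W$ and $\mathcal B(\mathcal Q_0,\mathcal Q_1)\ge c$. Also, $\mathcal{KL}(\mathcal Q_{\pm W},\mathcal Q_0)\le\log2$.

By Theorem 12, with Jensen's and Markov's inequalities, some $G$ satisfies all of

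$$\sum_{\text{steps}}\sqrt{\mathcal J}\le C,\quad \mathcal B(\mathcal P_{-W},\mathcal P_W)\ge c\sqrt N,\quad \mathcal B(\mathcal P_0,\mathcal P_1)\ge c,\quad \mathcal{KL}(\mathcal P_{\pm W},\mathcal P_0)\le C. \tag{10}$$

For a metric of distortion $\alpha$, the triangle inequality gives

$$\sqrt{\mathcal D(\mathcal P_{-W},\mathcal P_W)}\le\sqrt\alpha\sum_{\text{steps}}\sqrt{\mathcal D}\le C\sqrt\alpha .$$

Therefore $\alpha\ge c\sqrt N$. By Theorem 12(a), the ratio $\mathcal D/\|\Theta_1-\Theta_2\|^2$ is at least $cN$ on the step $(0,1)$ and at most $C$ on the step $(W/2,W)$. □

**Remark 15.** *By eq.(2) and eq.(10), $\mathcal{BE}(\mathcal P_{\pm W},\mathcal P_0)\ge c$, whereas $\mathcal{BE}(\mathcal P_{-W},\mathcal P_W)\le e^{-c\sqrt N}$. Hence, for any metric $\delta$ and any $p>0$, a bound*

$$K(1+\delta^p)/\alpha\le-\log\mathcal{BE}\le K(1+\delta^p)$$

*forces $\alpha\ge c2^{-p}\sqrt N$. The case $p=1$ covers the form of the Bayes error bound in (Honorio, 2011, Theorem 11), for every norm and every parametrization.*

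### 5.2 Arbitrary Comparison Rules

We store bits in the energies of many ground states, and let the query model select one of them. The ground states form a locally testable Hadamard code, in the spirit of (Blum et al., 1993). The last step is the standard argument for the index problem (Kremer et al., 1999).

**Theorem 16.** *For every $\alpha\ge1$, there is a graph $G$ on which every sketch with factor $\alpha$ has*

$$b\ge\frac{cN}{\alpha^2\log^5N}.$$

*Proof.* Set $L=10\log N$ and $U=C_1\alpha L$, where $C_1$ is a large constant. Let $\ell=2^r$ be the largest power of two with $\ell^2U^2\log^3N\le c_1N$, where $c_1$ is a small constant. If no $\ell\ge2$ qualifies, the claim follows from $b\ge1$. Set

$$\omega=10U\sqrt{\log N}/\ell,\qquad\lambda=4\ell\omega .$$

*Step 1: a code.* For a spin $s$, write $\bar s=(1-s)/2\in\{0,1\}$. Take spins $f(x)$ for $x\in\{0,1\}^r$, spins $p_1,\dots,p_r$, and an auxiliary spin $t_e$ for each edge $e=\{x,x'\}$ of the hypercube. If $l(e)$ is the direction of $e$, let

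$$V_f=\sum_e\big(\bar f(x)+\bar f(x')+\bar p_{l(e)}-2\bar t_e\big)^2 .$$

A term can vanish exactly when $f(x)f(x')=p_{l(e)}$, and it then vanishes for one value of $t_e$. Take a disjoint copy with table $g$, and put $V=V_f+V_g$.

This is a nonnegative, integer-valued quadratic polynomial in the spins. Its coefficients have absolute sum $O(\ell r)$. Its zeros, which we call *codewords*, correspond to $f=\pm\chi_i$ and $g=\pm\chi_{i'}$, where $\chi_i(x)=(-1)^{\langle i,x\rangle}$.

Every state can be decoded to a codeword by keeping its $p$-spins and changing at most $V$ values of $f$ and $g$. To see this, let $\chi$ be the character specified by $p$, and let $S=\{x:f(x)\ne\chi(x)\}$. Each hypercube edge leaving $S$ contributes at least one to $V_f$. By the edge-isoperimetric inequality, there are at least $\min(|S|,\ell-|S|)$ such edges. The same holds for $g$.

A state with $V=v$ has at most $v$ auxiliary spins that differ from a fixed minimizer of their term. So at most $(2\ell+1)^v(\ell r+1)^v\le N^v$ such states decode to any given codeword.

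*Step 2: prescribing energies.* For $a\in\mathbb R^{\ell^2}$, indexed by $j=(i,i')$, let

$$\eta_{xy}(a)=\ell^{-2}\sum_ja_j\chi_i(x)\chi_{i'}(y).$$

Let $\mathcal Q_a$ have energy $\sum_{x,y}\eta_{xy}(a)f(x)g(y)-\lambda V$. By orthogonality, the codeword $(\sigma\chi_i,\sigma'\chi_{i'})$ has energy $\sigma\sigma'a_j$.

Give each pair $f(x),g(y)$ capacity $\omega$. Give each nonzero field or coupling of $\lambda V$ its absolute value as capacity. Then $W=O(\ell U\log^{3/2}N)$ and $|E|=O(\ell^2)$, so Theorem 12 applies when $c_1$ is small.

Suppose $a$ is admissible, meaning that $|\eta_{xy}(a)|\le\omega$ for all $x,y$. Changing one value of $f$ or $g$ changes the bilinear term by at most $2\ell\omega=\lambda/2$. So each state has energy at least $\lambda V/2$ below its decoded codeword. The total weight of non-codewords, relative to that of codewords, is at most $\sum_{v\ge1}(Ne^{-\lambda/2})^v\le N^{-10}$. The log-partition function is therefore

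$$A(a)=\log\sum_j4\cosh a_j+o(1)=\|a\|_\infty+O(\log N). \tag{11}$$

Suppose also that $a_j\ge|a_{j'}|+L$ for every $j'\ne j$. Then $\mathcal Q_a$ puts mass $1-O(N^{-9})$ on the two codewords with index $j$ and $\sigma\sigma'=1$. The energies of two admissible models differ by at most $2\ell^2\omega\le N$ at every state. So for admissible $a'$,

$$\mathcal{KL}(\mathcal Q_a,\mathcal Q_{a'})=\|a'\|_\infty-a'_j+O(\log N). \tag{12}$$

*Step 3: storing and reading bits.* Number the indices $0,\dots,\ell^2-1$, with coordinate vectors $e_j$. Let $z_0=1$, and let the other $z_j$ be independent uniform signs. The stored model has

$$a=Uz+Le_0 .$$

By Hoeffding's inequality and a union bound over $x,y$, it is admissible with probability at least $0.99$.

To read $z_j$ for $j\ne0$ using $\mathcal{KL}$ or $\mathcal J$, query $a'=(U+L)e_j+Ue_0$. This vector is admissible, and eq.(12) gives

$$\mathcal{KL}(\mathcal Q_{a'},\mathcal Q_a)=U(1-z_j)+O(\log N),\qquad \mathcal{KL}(\mathcal Q_a,\mathcal Q_{a'})=O(\log N).$$

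For $\mathcal B$, query $a'=Ue_j$. Applying eq.(11) to $a$, $a'$ and their midpoint gives

$$\mathcal B(\mathcal Q_{a'},\mathcal Q_a)=U(1-z_j)/4+O(\log N).$$

Now suppose that every graph has a $b$-bit sketch with factor $\alpha$. Use shared randomness to draw the graph of Theorem 12, whose law depends on neither $z$ nor $j$. For admissible $a$, with probability at least $0.99$, the simulated divergence is at most $C\log N$ if $z_j=1$, and at least $cU$ if $z_j=-1$. For large $C_1$, the decoder separates these cases.

Thus each $z_j$ can be recovered from the same message with probability at least $0.8$. By Fano's inequality, conditionally on the shared randomness, the message carries at least $1/4$ bit of information about each $z_j$. Since the $z_j$ are independent, $b\ge(\ell^2-1)/4$. □

### 5.3 Efficient Parametrizations

The map in Theorem 7 requires mean parameters, which are hard to compute in general. We show that every polynomial improvement over Theorem 6 meets such an obstacle.

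**Theorem 17.** *Let $\varepsilon>0$. Suppose that polynomial-size circuits, given $G$ and two models in $\mathcal M(G)$ with rational parameters, output a number between $\mathcal D$ and $N^{1-\varepsilon}\mathcal D$ for all large $N$. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

*Proof.* We reduce from exact cover, which is NP-complete (Karp, 1972). Take an instance with at most $p$ elements and at most $p$ sets, with $p$ large. Let $N=p^K$, where $K=\max(10,\lceil3/\varepsilon\rceil)$. Use a spin $s_S$ for each set $S$, and a switch spin $s_0$. In the notation of the preceding proof, let

$$V=\sum_{\text{elements }i}\Big(\sum_{S\ni i}\bar s_S-\bar s_0\Big)^2 .$$

The state with all bits zero has $V=0$. A state with $V=0$ and $\bar s_0=1$ exists exactly when there is an exact cover.

Set $L=p+5$ and $\lambda=L+p+\lceil3\log N\rceil$. Let $\mathcal Q_\pm$ have energy $-\lambda V\pm L\bar s_0$.

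If a cover exists, then $\mathcal Q_+(\bar s_0=0)$ and $\mathcal Q_-(\bar s_0=1)$ are both at most $2^pe^{-L}<0.01$. Hence $\mathcal D(\mathcal Q_+,\mathcal Q_-)\ge\mathcal B\ge\log5$. If no cover exists, both models give $\bar s_0=1$ probability at most $2^pe^{L-\lambda}\le N^{-3}$. Hence $\mathcal D\le\mathcal J\le2LN^{-3}$.

Give the field of $s_0$ capacity $c_1\sqrt N$, for a small constant $c_1$. Give every other nonzero field or coupling its absolute value as capacity. These other capacities sum to $O(p^4)=o(\sqrt N)$, so Theorem 12 applies and both models are admissible. The two models differ only in the field of $s_0$, so $\|\eta_+-\eta_-\|_*^2\le Cp^2/N$. With probability at least $0.99$,

$$\mathcal D(\mathcal P_+,\mathcal P_-)\ge c\ \text{ if a cover exists},\qquad \mathcal D(\mathcal P_+,\mathcal P_-)\le Cp^2/N\ \text{ otherwise}.$$

The ratio of these bounds is at least $cN^{1-2/K}$, which exceeds $2N^{1-\varepsilon}$ for large $p$.

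The reduction runs in randomized polynomial time with polynomial advice. The advice lists the blocks of Lemma 10 with at most $N$ terminals, together with $\beta$ and their values of $m$ to $O(\log N)$ bits. This suffices to approximate all parameters within $N^{-10}$ while staying in $[-\beta,\beta]$. The partial derivatives of $\mathcal D$ on this box are $O(N)$, so rounding changes $\mathcal D$ by $o(1/N)$. Amplifying the success probability and fixing the random bits gives polynomial-size circuits for exact cover. □

**Remark 18.** *Theorem 17 applies to every feature map and comparison rule of polynomial circuit size, regardless of the cost of training them. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, the natural parameters have the best worst-case exponent among all such methods.*

## 6 Concluding Remarks

Several questions remain. We have not determined the least distortion at the critical point $(d-1)\tanh\beta=1$, and our constants are not uniform near it. Theorems 9 and 16 differ by a factor $\log^6N$. Finally, the lower bounds concern worst-case graphs. It would be useful to know the exponents for planar grids, which underlie the use of Ising parameters as texture features.
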